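# Data Perturbation for Private ERM: A Few Coordinated Edits Are Optimal, and Record-by-Record Noise Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Data perturbation modifies the training set and then runs an ordinary learner, so that the resulting model is $(\epsilon,\delta)$-differentially private. We show that its power depends on whether the modification of a record may depend on the other records.

If it may not, the best excess risk for the $d$-dimensional coordinatewise median of $n$ records is
$$\tilde\Theta\big((\epsilon n)^{-1/2}+(\sqrt d/(\epsilon n))^{2/3}\big),$$
whenever this is below one. This is polynomially worse than the central rate $\sqrt d/(\epsilon n)$. The lower bound allows arbitrary noise, shared secret randomness, fake records, reweighting and smoothing. It does not assume that the perturbed data resemble the original data.

If it may, then overwriting $\tilde O(\sqrt d/\epsilon)$ records, at positions fixed in advance, makes standard convex learners private at the central rate. For smooth losses the exact minimizer is private. For non-smooth losses it is private after a dither of any size $\gamma$, at a cost logarithmic in $1/\gamma$. Up to logarithmic factors, no rule for selecting records needs fewer edits.

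## 1. Introduction

Models trained by empirical risk minimization (ERM) can reveal their training records. Differential privacy prevents this, usually through noise added to the output, the objective or the gradients. Perturbing the data is an attractive alternative, because the learner can stay as it is.

Kang et al. (2020) proposed this approach in two forms. The first adds noise to every record. The second uses influence functions to select the records that receive noise, on the hypothesis that uniform treatment is a cause of poor accuracy. Their privacy analysis uses first-order approximations, and we do not rely on it. Their proposal raises two questions:

1. Can perturbing each record on its own match the best private algorithms?
2. If only some records are perturbed, how many are needed, and which ones?

The answer to the first question is no, and we determine the loss up to logarithmic factors (Theorems 1 and 2). The lower bound is the main technical result. Its difficulty is that a scheme may re-encode records in any way. We show that accuracy alone forces a record to attract the minimizer to its own location, and that this attraction can be traced.

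The answer to the second question is $\tilde\Theta(\sqrt d/\epsilon)$ records, and any of them will do (Theorems 3 and 4). Even the most influential records can be left untouched. The values written into the edited positions must, however, depend on the rest of the dataset.

Section 2 gives definitions. Section 3 treats record-by-record perturbation, and Section 4 treats coordinated editing. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\epsilon\le1$ and $\nu=\log(8d/\delta)$. Tildes hide factors polynomial in $\log n$, $\nu$ and $\log(1/\gamma)$.

### 2.1. Empirical Risk Minimization

For a dataset $D=(z_1,\dots,z_n)$, a convex loss $\ell$ and a public regularizer $R$, the learner returns
$$\hat\theta(D)=\arg\min_{\theta\in\mathbb R^d}L_D(\theta),\qquad L_D(\theta)=\frac1n\Big(\sum_i\ell(z_i,\theta)+R(\theta)\Big).$$
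The excess risk of an algorithm is $\sup_D\mathbb E[L_D(\theta_{priv})-\min L_D]$.

In the **median problem**, $z,\theta\in[-1,1]^d$ and $\ell(z,\theta)=\|\theta-z\|_1/d$, with no further regularizer. Ties go to the smallest minimizer in each coordinate. In the variable $\theta/\sqrt d$, this is a 1-Lipschitz problem inside the unit ball. The optimal private rate for that class is $\tilde\Theta(\sqrt d/(\epsilon n))$ (Bassily et al., 2014).

### 2.2. Differential Privacy

**Definition 1** (Dwork et al., 2006). An algorithm $A$ is $(\epsilon,\delta)$-DP if $P[A(D)\in E]\le e^\epsilon P[A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one record.

We use two standard facts.

- **(P1)** Suppose $A$ is $(\epsilon,\delta/2)$-DP and, on every dataset, $A'$ can be coupled to equal $A$ with probability $1-\delta/8$. Then $A'$ is $(\epsilon,\delta)$-DP.
- **(P2)** Consider $r$ adaptive Gaussian releases, each with standard deviation at least $\sigma/2$ times its sensitivity. Together they are $(\rho+2\sqrt{\rho\nu},e^{-\nu})$-DP with $\rho=2r/\sigma^2$ (Bun & Steinke, 2016). So $\sigma=5\sqrt{r\nu}/\epsilon$ gives $(\epsilon,\delta/2)$-DP.

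### 2.3. Perturbation Methods

A data perturbation maps $D$ to a dataset $\tilde D$, which is passed to the learner. Only the model is published. The perturbation is **oblivious** if the replacement for $z_i$ depends only on $i$, $z_i$ and a secret seed $\omega$ that is independent of the data. Otherwise it is **coordinated**.

Our lower bound covers a class larger than oblivious data perturbation.

**Definition 2.** An *oblivious scheme* for the median problem consists of a random seed $\omega$ and convex functions $f_{ij}(\cdot\,;z,\omega):\mathbb R\to\mathbb R$, for $i\in[n]$ and $j\in[d]$, measurable in $(z,\omega)$. Its output coordinate $\theta_j$ is the smallest minimizer on $[-1,1]$ of $\sum_i f_{ij}(t;z_i,\omega)$.

Each $f_{ij}$ may depend on the whole record. The definition includes every oblivious data perturbation, even one that replaces a record by many weighted records. It also includes Huberization, ridge penalties, linear objective noise and additive output noise followed by clipping, in any combination. A public pretrained model can be part of $\omega$.

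## 3. Oblivious Data Perturbation Based Private ERM

Put
$$\alpha^*=\min\Big\{1,\ \frac1{\sqrt{\epsilon n}}+\Big(\frac{\sqrt d}{\epsilon n}\Big)^{2/3}\Big\}.$$

### 3.1. The Algorithm

> **Algorithm 1: Oblivious perturbation for the median**
>
> 1. Set $m=\lceil2/\alpha^*\rceil$, $h=\lceil C(\nu+\sqrt{d\nu/m})/\epsilon\rceil$, $s=mh$ and $M=\lceil s\nu\rceil$.
> 2. Round all entries to a uniform grid of $m$ points from $-1$ to $1$.
> 3. Draw independent integers $X_j$ with $P[X_j=x]\propto e^{-|x|/s}$, and clip them to $[-M,M]$.
> 4. Overwrite the first $s+2M$ records. In column $j$, write $h$ copies of each grid point, $M+X_j$ further copies of $-1$, and $M-X_j$ further copies of $1$.
> 5. Return the coordinatewise median.

If $s+2M>n$, we instead overwrite every record by zero.

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP and has excess risk $O(\nu^2\alpha^*)$.*

*Proof.* By (P1) we may ignore the clipping. Output $j$ records which of $m$ consecutive integer intervals contains $X_j$. The two outer intervals are half-lines, and all have at least $h$ points.

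Changing one record shifts a consecutive run of endpoints by one. So every interval is fixed or translated, except for at most two that gain or lose a point. Translation changes a probability by a factor of at most $e^{1/s}$. A gained or lost point has mass at most $1/s$, and at most $e/h$ times the mass of the shorter interval.

The log-likelihood ratio in one coordinate is therefore $O(1/h)$ in magnitude, and its mean and second moment are $O(1/(sh))$. The coordinates are independent. By Bernstein's inequality, with probability $1-\delta/2$ the total is
$$O\big(d/(sh)+\sqrt{d\nu/(sh)}+\nu/h\big).$$
This is at most $\epsilon$ when the constant in Step 1 is large.

Rounding and overwriting change the objective uniformly by $O(1/m+s\nu/n)=O(\nu^2\alpha^*)$. This bounds the excess risk. ∎

### 3.2. The Lower Bound

**Theorem 2.** *Let $\delta\le1/n$ and $\epsilon n\ge C$. Every $(\epsilon,\delta)$-DP oblivious scheme has excess risk at least $c\alpha^*$.*

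We reduce from the following **hidden-cell problem**, with $m\ge2$ cells and $K$ records. Independently for each $j\in[d]$, choose $c_j$ uniformly in $[m]$. With probability $1/2$, set $v_j=0.9$ and call $j$ *marked*. Otherwise choose $v_j$ uniformly in $[m^{-1/2},0.9)$.

Given these parameters, the records $x_i\in[m]^d$ have independent entries. The entry $x_{ij}$ equals $c_j$ with probability $v_j^2$, and is otherwise uniform on the other values. For an algorithm $B$ that guesses the cells, define
$$p(v)=\frac1d\sum_jP[B_j=c_j\mid v_j=v].$$

**Lemma 1.** *Let $B$ be $(\epsilon,\delta)$-DP.*

*(a) $p(0.9)\le e^{K\epsilon}(1/m+K\delta)$.*

*(b) If $p(0.9)\ge2/m$ and $80Km^{3/2}\delta\le1$, then $K\ge\sqrt{d/m}/(80\epsilon)$.*

*Proof.* Part (a) is group privacy, comparing with a fixed dataset.

For (b), let the polynomial $p$ attain its maximum $p^*\ge2/m$ on $[m^{-1/2},0.9]$ at $v^*$. When $v_j=m^{-1/2}$ the data are independent of $c_j$, so $p(m^{-1/2})\le1/m\le p^*/2$.

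The score $s_{ij}$ of $x_{ij}$ with respect to $v_j$ is $2/v_j$ if $x_{ij}=c_j$, and $-2v_j/(1-v_j^2)$ otherwise. Given the parameters, it has mean zero, variance $4/(1-v_j^2)\le22$, and magnitude at most $10\sqrt m$. Put
$$A_i=\sum_{j:\,v_j<v^*}\mathbf 1[B_j=c_j]\,s_{ij}.$$
Differentiating the likelihood gives
$$\sum_i\mathbb EA_i=\frac{d}{2(0.9-m^{-1/2})}\int_{m^{-1/2}}^{v^*}p'(v)\,dv\ge\frac{dp^*}4 .$$

Define $A_i'$ with the same scores, but run $B$ with $x_i$ replaced by a fresh copy. Given the parameters and this output, the scores are independent and centered. Thus $\mathbb EA_i'=0$ and $\mathbb EA_i'^2\le22dp^*$. Privacy, applied to the positive and negative parts, gives
$$\mathbb EA_i\le2\epsilon\,\mathbb E|A_i'|+20\delta d\sqrt m\le10\epsilon\sqrt{dp^*}+20\delta d\sqrt m .$$
Summed over $i$, the last term is at most $dp^*/8$. Hence $\sqrt{dp^*}\le80K\epsilon$. ∎

The next lemma turns the accuracy of a scheme into bounds on its derivatives. For $b\in\mathbb R^n$, let $b^\circ$ be $b$ with its average subtracted from every entry.

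**Lemma 2.** *There is $c_0>0$ with the following property. Let $S=s_0+\sum_{i\in I}b_i$, where $I\subset[n]$ is a uniform subset of a fixed size $r\in[n/4,3n/4]$.*

- *If $P[S\ge0]>1-c_0$, then $\mathbb ES\ge c_0\|b^\circ\|$.*
- *If $P[S<0]>1-c_0$, then $\mathbb ES<-c_0\|b^\circ\|$.*

*Proof.* The case $b^\circ=0$ is immediate. Otherwise $Z=S-\mathbb ES$ has variance $\frac{r(n-r)}{n(n-1)}\|b^\circ\|^2\ge\frac3{16}\|b^\circ\|^2$. A convex function of the sum has at least as large an expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb EZ^4\le4\|b^\circ\|^4$.

Hölder's inequality now gives $\mathbb EZ_+=\mathbb EZ_-\ge c\|b^\circ\|$. By the Paley–Zygmund inequality, each of $Z$ and $-Z$ is at least $c_0\|b^\circ\|$ with probability at least $c_0$. Both claims follow. ∎

The last lemma shows that a random walk with enough drift cannot skip a short interval.

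**Lemma 3.** *Let $U$ be uniform on $[0,1]$. Given $U$, let $J_i$ be independent Bernoulli$(U)$ variables. Put $S=s_0+\sum_i\Delta_iJ_i$ and $\mu=\sum_i\Delta_i$. Suppose $y>0$ and*
$$s_0\le-y,\qquad s_0+\mu\ge0,\qquad \sum_i\Delta_i^2\le\mu y/24 .$$
*Then $P[-y<S<0]\ge y/(4\mu)$.*

*Proof.* Let $h=y/2$ and $Q=\sup_xP[|S-x|\le h/2]$. Take $\psi$ with $\psi'(t)=(1-|t-x|/h)_+$. Integrating the derivative of $\mathbb E[\psi(S)\mid U]$ over $U$ gives
$$\psi(s_0+\mu)-\psi(s_0)=\sum_i\mathbb E\big[\psi(S|_{J_i=1})-\psi(S|_{J_i=0})\big].$$
One of the two arguments in each term is $S$ itself, so we expand around $S$. Every shift $b$ satisfies $\mathbb E|\psi''(S+b)|\le2Q/h$. The integral form of the remainder therefore gives
$$\big|\psi(s_0+\mu)-\psi(s_0)-\mu\,\mathbb E\psi'(S)\big|\le\frac{2Q}h\sum_i\Delta_i^2\le\frac{\mu Q}6. \tag{1}$$
The total increase of $\psi$ is $h$, and $\psi'\ge1/2$ within distance $h/2$ of $x$. Taking the supremum over $x$ gives $\mu Q/2\le h+\mu Q/6$, so $\mu Q\le3h$.

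Now take $x=-h$. Then $\psi(s_0+\mu)-\psi(s_0)=h$, and (1) gives $\mu\,\mathbb E\psi'(S)\ge h/2$. Finally, $\psi'\le\mathbf 1_{(-y,0)}$. ∎

**Proposition 1.** *There are positive constants $C_0,C_1,c_1,\tau_0$ with the following property. Consider an $(\epsilon,\delta)$-DP oblivious scheme with excess risk $\alpha$. Suppose that $(\frac12+\tau)n$ and $K$ are integers and that*
$$C_0\alpha\le\tau\le\tau_0,\qquad C_1(1+\tau^2n)\le K\le\tau n/2 .$$
*Then the hidden-cell problem with $m=\lfloor1/\tau\rfloor$ and $K$ records has an $(\epsilon,\delta)$-DP algorithm with $p(0.9)\ge c_1K/(\tau n)$.*

*Proof.* **Step 1: the reduction.** Split $(-\frac14,\frac14]$ into $m$ equal half-open cells. Identify a vector in $[m]^d$ with the corresponding vector of cell centers. We use three types of record:

- Type $+$ is $(-1,\dots,-1)$, whose loss increases in every coordinate.
- Type $-$ is $(1,\dots,1)$, whose loss decreases in every coordinate.
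- Type $s$ is a hidden-cell record.

Partition $[n]$ uniformly at random into four sets. A set $\mathcal K$ of size $K$ receives the input records. A set of size $(\frac12-\tau)n$ receives type $+$. A set of size $(\frac12-\tau)n-K$ receives type $-$. In the remaining set $\mathcal T$, of size $2\tau n$, each position independently receives type $+$ with probability $U$ and type $-$ otherwise. Here $U$ is uniform on $[0,1]$.

Run the scheme and report the cell containing each $\theta_j$, if there is one. This algorithm is $(\epsilon,\delta)$-DP.

For the analysis, draw a candidate hidden-cell record at all $n$ positions, and use it whenever that position has type $s$. This gives the same distribution. Choose $j$ uniformly and condition on it being marked. Write $(t_-,t_+]$ for cell $c_j$. Let $W$ collect $j$, $\omega$, the hidden-cell parameters and all the candidates.

**Step 2: ten accuracy tests.** In tests 1–8, types are assigned to positions uniformly at random with the stated counts.

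| Test | Dataset | Requirement |
|---|---|---|
| 1 | $(\frac12+\tau)n$ of type $+$, the rest $-$ | $\theta_j\le-\frac12$ |
| 2 | $(\frac12-\tau)n$ of type $+$, the rest $-$ | $\theta_j>\frac12$ |
| 3 | $(\frac12+\tau)n$ of type $+$, the rest $s$ | $\theta_j\le-\frac12$ |
| 4 | $(\frac12-\tau)n$ of type $+$, the rest $s$ | $\theta_j>-\frac12$ |
| 5 | $(\frac12+\tau)n$ of type $s$, the rest $-$ | $\theta_j\le\frac12$ |
| 6 | $(\frac12-\tau)n$ of type $s$, the rest $-$ | $\theta_j>\frac12$ |
| 7 | $\lceil n/4\rceil$ of type $+$, the rest $s$ | $\theta_j>t_-$ |
| 8 | $\lceil n/4\rceil$ of type $-$, the rest $s$ | $\theta_j\le t_+$ |
| 9 | Step 1 with $U=0$ | $\theta_j>\frac12$ |
| 10 | Step 1 with $U=1$ | $\theta_j\le-\frac12$ |

Consider the coordinate loss $t\mapsto\frac1n\sum_i|t-z_{ij}|$. In every test except 7 and 8, it decreases at rate at least $\tau$ along an interval of length $1/4$ that leads from the threshold into the required side. By convexity, failure costs at least $\tau/4$.

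In tests 7 and 8, at least three quarters of the type-$s$ entries equal the center of cell $c_j$, except with probability $O(1/n)$. The loss then decreases toward that center at rate at least $1/10$. So failure costs at least $1/(40m)\ge\tau/40$. Here we use that $n\ge2/\tau_0$ is large.

The expected excess in a random marked coordinate is at most $2\alpha$. Each test therefore fails with probability at most $80\alpha/\tau+O(1/n)$. Take $C_0$ large and $\tau_0$ small. By Markov's inequality, with probability at least $1/2$ over $W$, the ten conditional failure probabilities sum to less than $\min\{c_0,1/10\}$. Fix such a $W$.

**Step 3: accuracy constrains the derivatives.** For a type $A$, let $g_i^A(t)$ be the right derivative of $f_{ij}$ when position $i$ has type $A$. Put $G^A=\sum_ig_i^A$. These are now deterministic nondecreasing functions. For $|t|<1$ and any assignment of types $A_i$,
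$$\theta_j\le t\iff S(t):=\sum_ig_i^{A_i}(t)\ge0. \tag{2}$$

Apply Lemma 2 to three pairs $(A,B)$:

- $(+,-)$ at any $t\in[-\frac12,\frac12]$, using tests 1 and 2;
- $(+,s)$ at $t=-\frac12$, using tests 3 and 4;
- $(s,-)$ at $t=\frac12$, using tests 5 and 6.

In each case we obtain
$$\tfrac12(G^A+G^B)+\tau(G^A-G^B)\ge c_0\|(g^A-g^B)^\circ\|,$$
$$\tfrac12(G^A+G^B)-\tau(G^A-G^B)<-c_0\|(g^A-g^B)^\circ\|.$$
Put $\rho^2=\tau^2+1/n$. Since $\|b\|^2=\|b^\circ\|^2+(\sum_ib_i)^2/n$, these inequalities imply
$$G^A>0>G^B,\qquad \frac{G^A}{|G^B|}=1+O(\tau),\qquad\|g^A-g^B\|\le C\rho\,(G^A-G^B). \tag{3}$$

Rescale all derivatives by one positive constant so that $G^+(t_-)-G^-(t_-)=1$. On $[-\frac12,\frac12]$, the function $G^+$ is nondecreasing and $|G^-|$ is nonincreasing. So (3) forces $G^\pm=\pm\frac12+O(\tau)$ on this whole interval. All the norms in (3) are therefore $O(\rho)$. In particular, $\Delta=g^+(t_-)-g^-(t_-)$ satisfies
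$$\sum_i\Delta_i=1,\qquad\|\Delta\|\le C\rho. \tag{4}$$

Next put $w=g^s(t_+)-g^s(t_-)$. Entrywise, $w$ lies between zero and
$$g^s(\tfrac12)-g^s(-\tfrac12)=(g^s-g^-)(\tfrac12)+\big[g^-(\tfrac12)-g^-(-\tfrac12)\big]+(g^--g^+)(-\tfrac12)+(g^+-g^s)(-\tfrac12).$$
The bracket has nonnegative entries with sum $O(\tau)$. The other three terms have norm $O(\rho)$.

Tests 7 and 8, with Lemma 2, give $G^s(t_-)<-G^+(t_-)/3$ and $G^s(t_+)\ge|G^-(t_+)|/3$. For small $\tau_0$ we conclude that
$$\sum_iw_i\ge\tfrac14,\qquad\|w\|\le C\rho. \tag{5}$$

**Step 4: $K$ records attract the minimizer.** Put $y=K/(8n)$. The sum of a vector $b$ over a uniform $r$-subset has variance at most $(r/n)\|b\|^2$. By (4), (5) and the Chebyshev and Markov inequalities, each of
$$\sum_{i\in\mathcal K}w_i\ge y,\qquad \mu:=\sum_{i\in\mathcal T}\Delta_i\in[\tau,3\tau],\qquad\sum_{i\in\mathcal T}\Delta_i^2\le\frac{\tau y}{24}$$
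fails with probability $O(\rho^2n/K)=O(1/C_1)$. For large $C_1$, at least half of the partitions satisfy all three and also pass tests 9 and 10. Fix such a partition.

By monotonicity, $S(t_+)\ge S(t_-)+y$ for every assignment on $\mathcal T$. At $U=0$, test 9 gives $S(t_+)<0$, and hence $S(t_-)<-y$. At $U=1$, test 10 gives $S(t_-)\ge0$. Lemma 3 yields
$$P[-y<S(t_-)<0]\ge\frac{y}{12\tau}.$$
On this event $S(t_-)<0\le S(t_+)$, so $\theta_j$ lies in cell $c_j$ by (2). Averaging over partitions and $W$ proves the proposition with $c_1=1/384$. ∎

*Proof of Theorem 2.* Let $\tau$ be the smallest number at least $C_0\alpha+(\epsilon n)^{-2/3}$ for which $(\frac12+\tau)n$ is an integer. We may decrease $\tau_0$ to any fixed constant. If $\tau>\tau_0$, then $\alpha\ge c$ because $\epsilon n$ is large. So assume $\tau\le\tau_0$.

We first show that
$$\tau^2n\ge c/\epsilon. \tag{6}$$
We may suppose $\tau^2n\le1/\epsilon$. Then $K=\lceil2C_1/\epsilon\rceil$ is admissible in Proposition 1, since $\tau n\ge(\epsilon n)^{1/3}/\epsilon$. Lemma 1(a) gives $c_1K/(\tau n)\le C(\tau+K/n)$. For small $\tau_0$, the last term can be absorbed on the left. This proves (6).

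Now take $K=\lceil C_2\tau^2n\rceil$ with $C_2$ a large constant. By (6), this choice is admissible when $\tau_0$ is small. It gives $p(0.9)\ge4\tau\ge2/m$. Also $80Km^{3/2}\delta\le C\sqrt\tau\le1$. Lemma 1(b) yields $\tau^2n\ge c\sqrt{d\tau}/\epsilon$, that is,
$$\tau\ge c\big(\sqrt d/(\epsilon n)\big)^{2/3}.$$

Finally, (6) and $\epsilon n\ge C$ give $(\epsilon n)^{-2/3}+1/n\le\tau/2$. Hence $\alpha\ge\tau/(2C_0)\ge c\alpha^*$. ∎

**Remark 1.** For $d=1$, Theorem 2 covers every convex replacement loss. For $d>1$, Definition 2 requires the replacement to be a sum over coordinates. This holds automatically when only the data are perturbed.

Without some such restriction, the learner can be replaced by an arbitrary computation. Given any $\varphi:\{0,\dots,N\}\to[-1,1]^{d-1}$, put $\theta^r=(r/N,\varphi(r))$ and
$$R(\theta)=\min_\pi\Big\{\sum_r\pi_rr^2/2+2N^2\Big\|\theta-\sum_r\pi_r\theta^r\Big\|\Big\},$$
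where $\pi$ ranges over probability vectors. Then $R$ is convex, and $R(\theta)-rN\theta_1$ has the unique minimizer $\theta^r$. The integer $r$ can be a sum of per-record terms that encodes the entire discretized dataset.

## 4. Performance Improving Method

We now let the perturbation depend on the whole dataset. We assume that each $\ell(z,\cdot)$ is convex, nonnegative and 1-Lipschitz on $\mathbb R^d$, with $\ell(z,0)\le1$.

The regularizer $R:\mathbb R^d\to[0,\infty]$ is closed and strongly convex, with $R(0)=0$. It may contain constraints or an $\ell_1$ penalty. Its modulus of strong convexity can be arbitrarily small and does not affect the number of edits.

### 4.1. Influence of a Few Records

A record acts on the minimizer through its subgradient. We need records that can pull the model in any direction that does not point away from the origin.

**Definition 3.** A loss is *$a$-steerable* if, whenever $\|g\|\le a$ and $\langle g,\theta\rangle\ge0$, some record $z$ satisfies $g\in\partial_\theta\ell(z,\theta)$.

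Consider a margin loss $\phi(\langle z,\theta\rangle)$ with $\|z\|\le1$ and $\phi'(0)=-a<0$. For a unit vector $e$ with $\langle e,\theta\rangle\ge0$, let $z=-te$. As $t$ runs from 0 to 1, the subgradients form a connected set of multiples of $e$, running from zero to at least $ae$. So the loss is $a$-steerable. This covers logistic regression ($a=1/2$) and support vector machines ($a=1$).

For a regression loss $\phi(\langle x,\theta\rangle-y)$ with $\|x\|,|y|\le1$, the records $(te,-1)$ give $a=\phi'(1)$ in the same way. This covers absolute, quantile and Huber regression.

### 4.2. Performance Improving Algorithm

The algorithm privately finds a point with a small subgradient, then cancels that subgradient with $k$ copies of one record. A temporary norm penalty ensures that the required direction is available.

Write $\mathrm{prox}_F(u)=\arg\min_\theta\{F(\theta)+\|\theta-u\|^2/2\}$. Given an integer $T$, set
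$$\sigma=\frac{5\sqrt{(T+1)\nu}}\epsilon,\qquad\kappa=6\sigma\sqrt{2(T+1)d+3\nu},\qquad k=\Big\lceil\frac{2\kappa}a\Big\rceil,\qquad\eta_t=2^{1-t}n .$$
If $k\ge n$, we overwrite all records by a fixed record, which is private. Assume from now on that $k<n$.

> **Algorithm 2: Coordinated editing**
>
> 1. Put $\mathcal L=\sum_{i>k}\ell(z_i,\cdot)$, $H=R+\kappa\|\cdot\|$, $F=\mathcal L+H$ and $u_1=0$. Draw independent $\xi_1,\dots,\xi_{T+1}\sim\mathcal N(0,I)$.
> 2. For $t=1,\dots,T$, set
> $$\theta_t=\mathrm{prox}_{\eta_tF}(u_t),\qquad g_t=(u_t-\theta_t)/\eta_t,\qquad u_{t+1}=\theta_t+\eta_t\sigma\xi_t .$$
> 3. *General version:* set $(\bar\theta,\bar g)=(\theta_T,g_T)$.
> *Smooth version:* with $\eta=\eta_T$ and $A(u)=u-\eta\nabla\mathcal L(u)$, set
> $$\bar\theta=\mathrm{prox}_{\eta H}\big(A(u_{T+1})-\eta\sigma\xi_{T+1}\big),\qquad\bar g=\frac{A(u_{T+1})-A(\bar\theta)}\eta-\sigma\xi_{T+1}.$$
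> 4. If $\|\bar g\|>\kappa$, return $\tilde D=D$. Otherwise write $\bar g=s+\kappa e$, where $s\in\partial(\mathcal L+R)(\bar\theta)$ and $e$ is a subgradient of the norm at $\bar\theta$.
> 5. Choose $z$ with $-s/k\in\partial_\theta\ell(z,\bar\theta)$. Overwrite the first $k$ records by $z$, and return the result $\tilde D$.

In both versions, the optimality condition of the proximal map gives $\bar g\in\partial F(\bar\theta)$.

### 4.3. Privacy Guarantees

**Theorem 3.** *Let the loss be $a$-steerable. Algorithm 2 changes at most*
$$k=O\Big(\frac{T\sqrt{d\nu}+\sqrt T\,\nu}{a\epsilon}\Big)$$
*records, and the following hold.*

*(a) Suppose the gradients of the losses are $\beta$-Lipschitz, with $\beta\ge1$. In the smooth version with $T=\lceil\log_2(2n^2\beta)\rceil$, the exact minimizer $\hat\theta(\tilde D)$ is $(\epsilon,\delta)$-DP.*

*(b) Without smoothness, let $0<\gamma\le1$. In the general version with $T=\lceil\log_2(2n^2/\gamma)\rceil$, the release $\hat\theta(\tilde D)+\mathcal N(0,\gamma^2I)$ is $(\epsilon,\delta)$-DP.*

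*Proof.* **The target is private.** Replacing a record changes $F$ by a 2-Lipschitz function. Given $u_t$, the point $\theta_t$ therefore has sensitivity $2\eta_t$. The gradient in the smooth version has sensitivity 2. By (P2), $u_{T+1}$ is $(\epsilon,\delta/2)$-DP, and so is $\bar\theta$ in the smooth version.

In (b) we have $\sigma\le k<n$, so $\eta_T\sigma\le\gamma$. Thus $\theta_T+\mathcal N(0,\gamma^2I)$ has the law of $u_{T+1}$ plus independent noise. By (P1), it remains to show that $\hat\theta(\tilde D)=\bar\theta$ with probability $1-\delta/8$.

**The subgradient stays small.** Since $F\ge0$ and $F(0)\le n$, the first step gives $\|g_1\|^2\le2$. Next, $\theta_{t+1}-\theta_t=\eta_{t+1}(2\sigma\xi_t-g_{t+1})$. Put $b=g_{t+1}-g_t$. Monotonicity of $\partial F$ gives $\langle b,g_{t+1}\rangle\le\langle b,2\sigma\xi_t\rangle$. Hence
$$\|g_{t+1}\|^2-\|g_t\|^2=2\langle b,g_{t+1}\rangle-\|b\|^2\le4\sigma^2\|\xi_t\|^2,$$
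and so
$$\|g_T\|^2\le2+4\sigma^2\sum_{t<T}\|\xi_t\|^2. \tag{7}$$
By the chi-squared tail bound, $\sum_{t\le T+1}\|\xi_t\|^2\le2(T+1)d+3\nu$ with probability at least $1-\delta/8$. On this event, $\|g_T\|\le\kappa/2$.

In the smooth version $\eta\le1/(n\beta)$, so $A$ is nonexpansive. Also $\theta_T=\mathrm{prox}_{\eta H}(A(\theta_T)+\eta g_T)$. Since proximal maps are nonexpansive,
$$\|\bar\theta-\theta_T\|\le\eta\big(\|g_T\|+\sigma\|\xi_T\|+\sigma\|\xi_{T+1}\|\big).$$
It follows that $\|\bar g\|\le\|g_T\|+2\sigma\|\xi_T\|+2\sigma\|\xi_{T+1}\|\le\kappa$. So both versions pass the check in Step 4.

**The edit cancels it.** The vector $-s=\kappa e-\bar g$ has norm at most $2\kappa\le ak$. Moreover,
$$\langle-s,\bar\theta\rangle\ge(\kappa-\|\bar g\|)\,\|\bar\theta\|\ge0 .$$
Steerability supplies the record in Step 5. Then $0\in\partial L_{\tilde D}(\bar\theta)$, and strong convexity makes $\bar\theta$ the unique minimizer. ∎

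**Remark 2.** For non-smooth learners on continuous data, some dependence on precision is unavoidable. A one-dimensional median computed after fewer than $n/2$ edits lies between the smallest and largest original records. For small $\epsilon$ and $\delta$, no private algorithm finds such a point over an infinite domain (Bun et al., 2015).

### 4.4. Utility

The function $L_D-L_{\tilde D}$ is $(2k/n)$-Lipschitz. Therefore, on every run,
$$L_D(\hat\theta(\tilde D))-\min L_D\le\frac{2k}n\,\|\hat\theta(\tilde D)-\hat\theta(D)\| .$$
Let $a$ be constant. On a domain of constant diameter, this bound is $\tilde O(\sqrt d/(\epsilon n))$. If $R/n$ is $\lambda$-strongly convex, the distance is at most $2k/(\lambda n)$, and the bound is $\tilde O(d/(\lambda\epsilon^2n^2))$. These are the rates of Bassily et al. (2014). The dither in Theorem 3(b) moves the model by a further $\gamma\sqrt d$ in root mean square.

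The same method separates the two kinds of perturbation on the median problem itself.

**Corollary 1.** *For the median problem, overwriting $\tilde O(\sqrt d/\epsilon)$ records makes the median plus $\mathcal N(0,\gamma^2I)$, clipped to the cube, $(\epsilon,\delta)$-DP. Its excess risk is $\tilde O(\sqrt d/(\epsilon n))+\gamma$.*

*Proof.* Take $T$ as in Theorem 3(b), and let $k$ be the least integer with $k^2>2+4d\sigma^2(2T+3\nu)$. We may assume $k<n$. Run Step 2 on $F=\sum_{i>k}\|\theta-z_i\|_1$, restricted to the cube, with $\sigma\sqrt d$ in place of $\sigma$. These losses are $\sqrt d$-Lipschitz, so the target is private as before.

The recursion separates over coordinates, and (7) holds in each one. By a union bound, $\|g_T\|_\infty<k$ with probability $1-\delta/8$. Overwriting the first $k$ records by $\theta_T$ then makes $\theta_T$ the unique median. Privacy follows from (P1), and the excess risk is at most $4k/n+\gamma$. ∎

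Finally, choosing the edited records by influence, or by any other rule, cannot reduce their number by more than logarithmic factors.

**Theorem 4.** *Let $\ell(z,\theta)=\phi(\langle z,\theta\rangle)$ with $\|z\|\le1$, where $\phi$ is convex, 1-Lipschitz and differentiable at zero, with $\phi'(0)=-a<0$. Let $d\ge4$ and $\delta\le1/n$. Let $R=\Lambda\|\theta\|^2/2$ with $\Lambda\ge C_\phi\sqrt d/\epsilon$, where $C_\phi$ depends only on $\phi$.*

*Suppose an $(\epsilon,\delta)$-DP algorithm replaces at most $k\ge1$ records and releases $\hat\theta(\tilde D)+\mathcal N(0,\gamma^2I)$, with $0\le\gamma\le a/(\Lambda\sqrt d)$. Then $k\ge c\min\{n,\sqrt d/\epsilon\}$.*

*Proof.* Put $K=200k$. We may assume $K\le\min\{n/640,\sqrt d/\epsilon\}$. Take the hidden-cell problem with $m=4$ and $d'=\lfloor d/4\rfloor$ coordinates. Encode each record by concatenating its $d'$ indicator vectors and dividing by $\sqrt{d'}$. Pad the dataset with zero records.

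The edited dataset has at most $2K$ nonzero records, so $\|\hat\theta(\tilde D)\|\le2K/\Lambda\le2/C_\phi$. Choose $C_\phi$ so that all subgradients of $\phi$ on $[-2/C_\phi,2/C_\phi]$ are within $a/200$ of $-a$. The optimality condition gives
$$\Big\|\frac\Lambda a\,\hat\theta(\tilde D)-\sum_iz_i\Big\|\le2k+\frac{2K}{200}=\frac K{50}.$$
On this scale the dither has root mean square at most $1\le K/200$. The sampling error of $\sum_iz_i$ has root mean square at most $\sqrt K\le K/14$.

After multiplication by $\Lambda\sqrt{d'}/(aK)$, the release thus estimates the $d'$ probability vectors with average squared error at most $1/100$. Guess the largest entry of each estimate. In a marked coordinate, a wrong guess requires squared error above $1/4$. Hence $p(0.9)\ge0.92\ge2/m$, and Lemma 1(b) gives $K\ge c\sqrt d/\epsilon$. ∎

Table 1 compares the two kinds of perturbation. Its lower bound on altered records holds because changing $k$ records of the median problem, within the cube, costs at most $4k/n$ in excess risk.

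**Table 1.** The median problem, when $\alpha^*<1$.

| Perturbation | Excess risk | Records altered |
|---|---|---|
| Best oblivious scheme | $\tilde\Theta\big((\epsilon n)^{-1/2}+(\sqrt d/(\epsilon n))^{2/3}\big)$ | $\Omega\big(\sqrt{n/\epsilon}+(nd/\epsilon^2)^{1/3}\big)$ |
| Coordinated, with $\gamma=1/n$ | $\tilde O(\sqrt d/(\epsilon n))$ | $\tilde O(\sqrt d/\epsilon)$ |

## 5. Related Work

Output and objective perturbation for ERM were developed by Chaudhuri et al. (2011) and Kifer et al. (2012). Recent analyses of particular mechanisms include Redberg et al. (2023), Watkins & Arora (2026) and Cortild & Cartis (2026). The random quadratic form in the last work couples the coordinates, so it lies outside Definition 2 when $d>1$. Fukuchi et al. (2017) obtained central privacy from input noise for quadratic losses. Pathegama et al. (2026) showed that correlated local noise can attain the central cost for sums.

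The closest published predecessor of Theorem 2 is due to Bassily et al. (2014). They showed that one algorithm, Huberization followed by objective perturbation, is suboptimal for non-smooth losses. Theorem 2 applies to every oblivious transformation of the data and is tight up to logarithms. Lower bounds for local privacy (Duchi et al., 2013) do not apply here, because the perturbed records stay secret. Lemma 1 adapts the fingerprinting and score methods of Tardos (2008), Bun et al. (2014), Dwork et al. (2015) and Cai et al. (2023). The new step is Proposition 1.

The inverse sensitivity mechanism (Asi & Duchi, 2020) returns a point close to the output of a learner on a dataset with $\tilde O(d/\epsilon)$ edits. It underlies the reductions from robustness to privacy of Hopkins et al. (2023) and Asi et al. (2023). It gives pure privacy and needs no convexity. For steerable convex losses and approximate privacy, Theorem 3 reduces $d$ to the optimal $\sqrt d$, using logarithmically many convex minimizations.

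Step 2 of Algorithm 2 is a variant of private localization (Feldman et al., 2020). Arora et al. (2023) used the related method of recursive regularization to find points with small gradient for smooth convex losses. Cancelling a gradient with crafted records is an idea from machine teaching (Liu & Zhu, 2016) and data poisoning (Koh et al., 2022). Theorem 3 combines these two ideas to make an unchanged learner private.

## 6. Conclusions

Treating records in isolation has a polynomial cost in private ERM, whatever noise is used. Coordination removes this cost, and $\tilde\Theta(\sqrt d/\epsilon)$ edited records are necessary and sufficient for standard convex learners. In the worst case, selecting those records by influence brings at most a logarithmic advantage.

These guarantees concern the released model. The editor must be trusted, and the edited dataset must stay secret. It remains open whether $\tilde O(\sqrt d/\epsilon)$ edits suffice, with no dither, for support vector machines on finite-precision data.
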